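# A SMOOTHING ELIMINATION ALGORITHM AND AN INTEGRAL TEST FOR SUPPORT IDENTIFICATION IN NONSMOOTH CONVEX REGRESSION WITH CARDINALITY PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box-constrained regression with a nonsmooth convex loss and a cardinality penalty. The known convergence rates for this problem take effect only after the support has been identified, and that time is left unquantified. First, we give a smoothing elimination (SE) algorithm whose whole sequence converges to a local minimizer of the capped-$\ell_1$ relaxation, with objective error $o(1/k)$. Its identification time and an $O(1/k)$ error bound are explicit in terms of a distance $R$ to the solutions, which the algorithm need not know. Second, we determine which identification times are possible. If $T(R)/R$ is nondecreasing, then some deterministic method identifies the support in $O(T(R))$ oracle calls if and only if $\int^\infty dR/T(R)<\infty$. Thus $O(R\log^{1+\epsilon}R)$ is attainable and $O(R\log R)$ is not. For a cap parameter close to its upper limit, we also describe the attainable times up to an absolute constant, and the SE algorithm attains all of them.

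**Key words.** cardinality penalty; smoothing method; sequence convergence; support identification; oracle complexity.

**AMS subject classifications.** 90C26, 90C60, 65K05

## 1. Introduction.

The support of $x\in\mathbb R^n$ is $\mathcal A(x)=\{i:x_i\ne0\}$, and $\|x\|_0=|\mathcal A(x)|$. Penalizing $\|x\|_0$ is the most direct way to select variables in regression. Robust losses, such as the $\ell_1$ and check losses, then lead to the problem
$$\min_{x\in\mathcal X}\ \mathcal F_{\ell_0}(x):=f(x)+\lambda\|x\|_0, \tag{1.1}$$
where $f:\mathbb R^n\to[0,\infty)$ is convex and possibly nonsmooth, $\lambda>0$, and $\mathcal X$ is a closed, possibly unbounded box containing $0$. Its capped-$\ell_1$ relaxation with parameter $\nu>0$ is
$$\min_{x\in\mathcal X}\ \mathcal F(x):=f(x)+\lambda\sum_{i=1}^n\min\{1,|x_i|/\nu\}. \tag{1.2}$$

Bian and Chen [3] proved that (1.2) is exact for small $\nu$ and introduced the smoothing proximal gradient (SPG) algorithm. Their main result [3, Theorems 3.8 and 3.9] says that the iterates converge to a lifted stationary point, that the objective error is $o(k^{-\tau})$ for a chosen $\tau<1/2$, and that the zero entries of the limit are found in finitely many iterations.

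Extrapolation was added to the SPG algorithm in [16]. Accelerated hard thresholding methods were studied in [5, 15], with the rate $O(\ln k/k)$ obtained in [15]. The strongest result we know is due to Tao, Wu and Bian [14]; see also [4]. For a loss that is a linear map followed by a function with a computable proximal mapping, their restarted ADMM converges to a lifted stationary point and has rate $o(1/k)$ after its last restart.

To our knowledge, none of these works bounds the time at which the support becomes final. Before that time the objective error can be as large as $\lambda$. For the SPG algorithm, this time admits no bound in terms of the problem constants, even when $n=1$ (Example 2.1).

**Focus and contributions.** We ask how soon the support can be identified when, as in [3], the distance to the solutions is unknown. Four quantities, defined in Sections 2 and 3, govern the answer: a distance $R$, a smoothing constant $M$, a margin $\delta$, and the number $s\le\|x^0\|_0$ of entries that may be removed.

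1. Under hypotheses implied by those of [3], the SE algorithm converges to a local minimizer of (1.2), which is a stronger conclusion than lifted stationarity. Its rate is $o(1/k)$, with an explicit $O(1/k)$ bound. Without knowing $R$, it identifies the support in
$$O\big((s^2+s\log^2(2+\varrho))(1+\varrho)\big),\qquad \varrho=MR/\delta, \tag{1.3}$$
iterations (Theorem 3.3). No nondegeneracy, error bound or Kurdyka–Łojasiewicz condition is used.
2. The possible dependence on $R$ is given exactly by an integral test (Corollary 4.3). Minimizing $f$ to accuracy $\delta$ takes $O(1+\varrho)$ steps even when $R$ is unknown [11], so identification is strictly harder than minimization to fixed accuracy.
3. For $s\le\lambda/\delta$, two inequalities characterize the attainable identification times up to an absolute factor (Corollary 4.4).

Several ingredients are known. We use the smoothing principle of [11] and an accelerated scheme of the type in [1]. Deleting a variable and refitting is classical backward elimination; see [6]. Thresholding with the margin $\delta$ appears in [14], and running several accuracies side by side is related to [13]. Our lower bounds build on resisting oracles [10] and local smoothing [7], and one of them is in the spirit of the local search adversaries in [8]. Summability conditions of a similar kind arise in unbounded search [2].

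**Notations.** The norm $\|\cdot\|$ is Euclidean, and $t_+=\max\{t,0\}$. For $S\subseteq\{1,\dots,n\}$, let $\mathcal X_S=\{x\in\mathcal X:\mathcal A(x)\subseteq S\}$ and $f_S^*=\inf_{\mathcal X_S}f$. Let $P_S$ be the projection onto $\mathcal X_S$. The map $Z$ sets to zero all entries of modulus less than $\nu$.

## 2. The continuous relaxation (1.2).

**Assumption 1.** $|f(x)-f(y)|\le L_f\|x-y\|_1$ for $x,y\in\mathcal X$, and $\nu<\lambda/L_f$.

A Euclidean Lipschitz constant, as used in [3], is a valid choice of $L_f$.

### 2.1. Lifted stationary points of (1.2).

The definition in [3, 12] can be written as follows. A point $\bar x\in\mathcal X$ is *lifted stationary* if it minimizes
$$f(x)+\frac\lambda\nu\sum_{i\notin I}|x_i|$$
over $\mathcal X$ for some $I$ with $\{i:|\bar x_i|>\nu\}\subseteq I\subseteq\{i:|\bar x_i|\ge\nu\}$.

**Lemma 2.1.** *Let $x,\bar x\in\mathcal X$ and $S=\mathcal A(\bar x)$.*

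(i) *$\mathcal F_{\ell_0}(Zx)=\mathcal F(Zx)\le\mathcal F(x)$.*

(ii) *If $\bar x$ is lifted stationary, then $f(\bar x)=f_S^*$ and $|\bar x_i|\ge\nu$ for $i\in S$.*

(iii) *If $f(\bar x)=f_S^*$ and $|\bar x_i|>\nu$ for $i\in S$, then $\bar x$ is lifted stationary and is a local minimizer of both (1.1) and (1.2).*

*Proof.* For any index set $I$, Assumption 1 gives
$$f(P_Ix)\le f(x)+\frac\lambda\nu\sum_{i\notin I}|x_i|, \tag{2.1}$$
with strict inequality unless $x\in\mathcal X_I$. Taking $I=\{i:|x_i|\ge\nu\}$ proves (i).

In (ii), strictness forces $\bar x\in\mathcal X_I$ for the set $I$ in the definition. Hence $I=S$, and both claims follow.

In (iii), inequality (2.1) with $I=S$ gives lifted stationarity. For $x$ near $\bar x$, it also gives
$$\mathcal F_{\ell_0}(x)\ge\mathcal F(x)\ge f(P_Sx)+\lambda|S|\ge\mathcal F(\bar x)=\mathcal F_{\ell_0}(\bar x).\qquad∎$$

### 2.2. The radius of a problem.

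The origin is always lifted stationary. A meaningful guarantee must therefore compare the limit with the initial point $x^0\in\mathcal X\setminus\{0\}$, and we require $\mathcal F(\bar x)\le\mathcal F(x^0)$. Define
$$\mathcal S=\{S\subseteq\mathcal A(x^0): f_S^*+\lambda|S|\le\mathcal F(x^0)\},\qquad R=\max_{S\in\mathcal S}\ \operatorname{dist}\big(x^0,\arg\min\nolimits_{\mathcal X_S}f\big).$$
We call $R$ the *radius* of the problem.

**Assumption 2.** $R<\infty$; that is, $f_S^*$ is attained for every $S\in\mathcal S$.

If $\mathcal F$ is level bounded, as in [3], then $R$ is at most the diameter of $\{x\in\mathcal X:\mathcal F(x)\le\mathcal F(x^0)\}$.

Fix a nonempty set $J\subseteq\mathcal A(x^0)$ such that every $S\in\mathcal S$ contains $\mathcal A(x^0)\setminus J$, and put $s=|J|$. The choice $J=\mathcal A(x^0)$ is always valid.

**Example 2.1.** Let $\mathcal X=[0,2]$, $x^0=2$, $\lambda=L_f=1$, $\nu=1/2$ and $f(x)=\eta x^2$ with $0<\eta\le1/4$. Use $f$ as its own smoothing function. Then $R=2$, and $0$ is the only lifted stationary point. In the notation of [3], the SPG iterates satisfy $x^{k+1}\ge x^k-4\eta\mu_0/\underline\gamma$ while $x^k\ge\nu$. Hence $\mathcal F(x^k)-\mathcal F(0)\ge1$ for all $k\le\underline\gamma/(4\eta\mu_0)$. This time tends to infinity as $\eta\downarrow0$, although all constants in the assumptions can be kept fixed.

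## 3. The algorithm and its convergence analysis.

### 3.1. Smoothing and an accelerated subroutine.

**Assumption 3.** For $0<\mu\le\bar\mu$, there is a differentiable function $\tilde f(\cdot,\mu)$ which, on $\mathcal X$, is convex, has an $(L/\mu)$-Lipschitz gradient, and satisfies $|\tilde f(\cdot,\mu)-f|\le\kappa\mu$.

Every smoothing function in the sense of [3, Definition 3.1] qualifies. Assumptions 1–3 hold from now on, and we put
$$M=\sqrt{\kappa L},\qquad \delta=\min\{\lambda-\nu L_f,\ \kappa\bar\mu\}.$$

The subroutine $\mathrm{ASG}(S,x,r,N)$ takes a support $S$, a point $x\in\mathcal X$, a trial radius $r>0$ and a number of steps $N$ with $Mr/N\le\delta$. Set
$$\mu=\frac{Mr}{\kappa N},\qquad \psi=\tilde f(\cdot,\mu),\qquad a_t=\frac{\mu t}{2L},\qquad \theta_t=\frac2{t+1},\qquad v^0=z^0=P_Sx.$$
For $t=1,\dots,N$, compute
$$y^t=(1-\theta_t)v^{t-1}+\theta_tz^{t-1},\qquad z^t=P_S\big(z^{t-1}-a_t\nabla\psi(y^t)\big),\qquad v^t=(1-\theta_t)v^{t-1}+\theta_tz^t.$$
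Return the *first* of $v^0,\dots,v^N$ that satisfies $\psi(v^t)\le\psi(v^N)+2\kappa\mu$. This choice of output yields part (ii) below, on which sequence convergence rests.

**Lemma 3.1.** *Let $y=\mathrm{ASG}(S,x,r,N)$, and let $x^*$ minimize $f$ on $\mathcal X_S$. Then*

(i) *$f(y)-f_S^*\le\dfrac MN\Big(4r+\dfrac{2\|x-x^*\|^2}{r}\Big)$;*

(ii) *$\|y-x^*\|^2\le\|x-x^*\|^2+2r^2/N$.*

*Proof.* Let $A_t=a_1+\dots+a_t=\mu t(t+1)/(4L)$. Then $\theta_t=a_t/A_t$ and $La_t^2/\mu\le A_t$. Let $\ell_t$ be the linearization of $\psi$ at $y^t$. The descent lemma, convexity and the optimality of $z^t$ give, in turn,
$$\begin{aligned}
A_t\psi(v^t)&\le A_t\ell_t(v^t)+\tfrac12\|z^t-z^{t-1}\|^2\\
&\le A_{t-1}\psi(v^{t-1})+a_t\ell_t(z^t)+\tfrac12\|z^t-z^{t-1}\|^2\\
&\le A_{t-1}\psi(v^{t-1})+a_t\psi(x^*)+\tfrac12\|z^{t-1}-x^*\|^2-\tfrac12\|z^t-x^*\|^2 .
\end{aligned}$$
Summing, we get
$$2A_t\big(\psi(v^t)-\psi(x^*)\big)+\|z^t-x^*\|^2\le\|x-x^*\|^2. \tag{3.1}$$
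Thus $f(y)\le\psi(v^N)+3\kappa\mu\le f_S^*+4\kappa\mu+2L\|x-x^*\|^2/(\mu N^2)$, which is (i).

For (ii), let $y=v^\tau$. The case $\tau=0$ is clear. For $t<\tau$,
$$\psi(v^t)>\psi(v^N)+2\kappa\mu\ge f_S^*+\kappa\mu\ge\psi(x^*).$$
By (3.1), the points $z^0,\dots,z^{\tau-1}$ lie within distance $\|x-x^*\|$ of $x^*$. So does their convex combination $v^{\tau-1}$. Since $\psi(v^\tau)\ge\psi(x^*)-2\kappa\mu$, (3.1) also gives $\|z^\tau-x^*\|^2\le\|x-x^*\|^2+4\kappa\mu A_\tau$. By convexity of the squared norm,
$$\|v^\tau-x^*\|^2\le\|x-x^*\|^2+4\kappa\mu a_\tau\le\|x-x^*\|^2+2r^2/N.\qquad∎$$

### 3.2. Smoothing elimination (SE) algorithm.

Since $R$ is unknown, a failed attempt to delete an entry has to be repeated with larger trial radii. With a fixed acceptance threshold, a borderline attempt could then succeed arbitrarily late. We prevent this by lowering the threshold after each round of attempts, by the error that the round would have if its trial radius were correct. These errors must be summable.

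Choose $R_0>0$, put $R_j=2^jR_0$, and choose $N_j\in\{1,2,\dots\}\cup\{\infty\}$ with
$$N_{j+1}\ge2N_j,\qquad \sum_{j\ge0}\frac{R_j}{N_j}\le\frac{\delta}{24M}. \tag{3.2}$$
Define
$$\bar N=\Big\lceil\frac{24MR_0}{\delta}\Big\rceil,\qquad \tau_0=\lambda-\frac\delta4,\qquad \tau_{j+1}=\tau_j-\frac{6MR_j}{N_j}.$$
By (3.2), $\tau_j\ge\lambda-\delta/2$ for all $j$.

---

**Algorithm 3.1** (SE algorithm)

**Input:** $x^0$, $J$, $R_0$ and $\{N_j\}$. Set $\hat x=Zx^0$. The letter $S$ always denotes the current set $\mathcal A(\hat x)$.

**Selection.** For $j=0,1,\dots$, as long as $N_j<\infty$:

- **Step 1.** For $i\in J\cap S$ in turn, compute $y=\mathrm{ASG}(S\setminus\{i\},x^0,R_j,N_j)$. As soon as $f(y)\le f(\hat x)+\tau_j$, set $\hat x=Zy$ and go to Step 2. If this never happens, skip Step 2.
- **Step 2.** For $i\in J\cap S$ in turn, compute $y=\mathrm{ASG}(S\setminus\{i\},x^0,R_j,2^j\bar N)$. As soon as $f(y)\le f(\hat x)+\lambda$, set $\hat x=Zy$ and begin Step 2 again.

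**Refinement** (restarted whenever $\hat x$ changes). Set $w^0=P_Sx^0$. In round $t=0,1,\dots$, let $w^{t+1}$ be a point of least $f$-value among $w^t$ and
$$\mathrm{ASG}(S,\,w^t,\,4^{-l}R_0,\,2^{t-l}\bar N),\qquad l=0,\dots,t.$$

**Iteration $k$.** Perform one ASG step of Selection, if it has work left, and one of Refinement. Let $w$ be the latest point $w^t$. Output $x^k=w$ if $f(w)<f(\hat x)$, and $x^k=\hat x$ otherwise.

---

Every call of ASG has $Mr/N\le\delta/24$, so the algorithm is well defined. An iteration uses at most two gradients and a bounded number of function values.

### 3.3. Identification of the support.

**Proposition 3.2.** *Suppose $R\le R_j$ and $N_j<\infty$, and put*
$$K=2sN_j+2^{j+1}s^2\bar N. \tag{3.3}$$
*Then $\mathcal F_{\ell_0}(\hat x)\le\mathcal F(x^0)$ at all times, and $\hat x$ does not change after iteration $K$. Its final value satisfies*
$$f^*_{S\setminus\{i\}}>f(\hat x)+\tau_{j+1}\qquad\text{for all } i\in S. \tag{3.4}$$

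*Proof.* By Lemma 2.1(i), the first claim holds initially. It is preserved because every accepted $y$ satisfies
$$\mathcal F_{\ell_0}(Zy)\le f(y)+\lambda(|S|-1)\le\mathcal F_{\ell_0}(\hat x).$$

For each index $l$, Step 1 makes at most $s$ calls of ASG and Step 2 at most $s^2$. Selection therefore completes index $j$ within $\sum_{l\le j}(sN_l+s^22^l\bar N)\le K$ iterations. We verify (3.4) at that moment.

If $S\setminus\{i\}\notin\mathcal S$, then
$$f^*_{S\setminus\{i\}}+\lambda(|S|-1)>\mathcal F(x^0)\ge f(\hat x)+\lambda|S|,$$
and (3.4) follows.

Otherwise $i\in J$, and $f$ has a minimizer on $\mathcal X_{S\setminus\{i\}}$ within distance $R_j$ of $x^0$. If Step 2 was skipped, the failed test in Step 1 and Lemma 3.1(i) give
$$f^*_{S\setminus\{i\}}>f(\hat x)+\tau_j-6MR_j/N_j=f(\hat x)+\tau_{j+1}.$$
If Step 2 was run, its last pass gives
$$f^*_{S\setminus\{i\}}>f(\hat x)+\lambda-6MR_0/\bar N\ge f(\hat x)+\tau_0.$$
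This proves (3.4). Since $\tau_l\le\tau_{j+1}$ for $l>j$, every later test in Step 1 fails, and Step 2 is never entered again. ∎

### 3.4. Global sequence convergence and rates.

**Theorem 3.3.** *Let $j$ and $K$ be as in Proposition 3.2; such a $j$ exists whenever all $N_j$ are finite. Then the sequence $\{x^k\}$ converges to a point $\bar x$ with the following properties.*

(i) *$\bar x$ is lifted stationary, it is a local minimizer of both (1.1) and (1.2), and $\mathcal F(\bar x)\le\mathcal F(x^0)$. For every $i\in\mathcal A(\bar x)$,*
$$|\bar x_i|>\nu+\frac{\delta}{2L_f},\qquad f^*_{\mathcal A(\bar x)\setminus\{i\}}>f(\bar x)+\lambda-\frac\delta2 .$$

(ii) *For all $k\ge K$, $\mathcal A(x^k)=\mathcal A(\bar x)$ and $\mathcal F(x^k)=\mathcal F_{\ell_0}(x^k)$.*

(iii) *For all $k\ge2K$,*
$$0\le\mathcal F(x^k)-\mathcal F(\bar x)\le\frac{32M(6R_0+R^2/R_0)}{k}.$$

(iv) *$\mathcal F(x^k)-\mathcal F(\bar x)=o(1/k)$.*

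*Proof.* Let $\hat x$ and $S$ have their final values, so that $S\in\mathcal S$. If $y\in\mathcal X_S$ and $f(y)\le f(\hat x)$, then (3.4) gives
$$L_f|y_i|\ge f^*_{S\setminus\{i\}}-f(y)>\lambda-\delta/2\ge\nu L_f+\delta/2\qquad(i\in S). \tag{3.5}$$
This applies to $x^k$ for every $k\ge K$.

Consider the last run of Refinement. For every minimizer $x^*$ of $f$ on $\mathcal X_S$, Lemma 3.1(ii) gives
$$\|w^{t+1}-x^*\|^2\le\|w^t-x^*\|^2+2^{1-t}R_0^2. \tag{3.6}$$
For the minimizer nearest to $x^0$, it follows that $\|w^t-x^*\|^2\le R^2+4R_0^2$. Lemma 3.1(i) with $l=0$ now yields
$$f(w^{t+1})-f_S^*\le\frac{2M(6R_0+R^2/R_0)}{2^t\bar N}. \tag{3.7}$$
Thus $\{w^t\}$ has an accumulation point $\bar w$, which minimizes $f$ on $\mathcal X_S$. By (3.6), the sequence $\|w^t-\bar w\|^2+2^{2-t}R_0^2$ is nonincreasing. It has a subsequence tending to zero, so $w^t\to\bar w$.

The values $f(w^t)$ are nonincreasing. If $f(w^t)<f(\hat x)$ for some $t$, then $x^k\to\bar w$. Otherwise $f(\hat x)=f_S^*$ and $x^k=\hat x$ for $k\ge K$. In both cases $x^k$ converges to a minimizer $\bar x$ of $f$ on $\mathcal X_S$. Parts (i) and (ii) follow from (3.5), Proposition 3.2 and Lemma 2.1(iii).

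Let $k\ge2K$. The last run of Refinement has made at least $k/2\ge\bar N$ steps, so it has completed a round. Let $t$ be its last completed round. Rounds $0,\dots,t+1$ take fewer than $2^{t+3}\bar N$ steps, so $k<16\cdot2^t\bar N$. Together with (3.7), this proves (iii).

Finally, fix $l$. For $t\ge l$, Lemma 3.1(i) with $x^*=\bar w$ gives
$$k\big(\mathcal F(x^k)-\mathcal F(\bar x)\big)\le16M\Big(4R_02^{-l}+\frac{2\cdot8^l\|w^t-\bar w\|^2}{R_0}\Big).$$
Letting $k\to\infty$ and then $l\to\infty$ proves (iv). ∎

The choice $R_0=\delta/M$ and $N_j=48(j+1)^22^j$ satisfies (3.2) and gives (1.3).

**Remark 3.1.** As in [3], the value of $L$ can be replaced by a line search. Use any $L_0>0$ in place of $L$ in the parameters. Define $a_t$ by $\gamma a_t^2=\mu(A_{t-1}+a_t)$ and set $\theta_t=a_t/A_t$. Start with $\gamma=L_0$, and double $\gamma$ until the first inequality in the proof of Lemma 3.1 holds. With $\chi^2=\max\{1,2L/L_0\}$, we have $A_t\ge\mu t^2/(4\chi^2L_0)$ and $a_t\le\mu t/L_0$. Lemma 3.1 then holds with $\chi\|x-x^*\|$ in (i) and $4r^2/N$ in (ii). The proof of Theorem 3.3 applies when $\chi R\le R_j$, with the constant in (iii) multiplied by $2\chi^2$.

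## 4. Lower bounds and the integral test.

### 4.1. Attainable identification times.

In this section $\lambda,\nu,L_f,\kappa,L$ and $s$ are fixed, $\bar\mu=\infty$, and $n$ is arbitrary. Thus $\delta=\lambda-\nu L_f$. The word "large" and the symbol $O(1)$ refer to bounds depending only on the fixed parameters.

A *method* is a deterministic procedure that knows these parameters, $\mathcal X$, $x^0$ and $J$. An oracle call at $(z,\mu)$ returns $\tilde f(z,\mu)$ and $\nabla\tilde f(z,\mu)$ if $\mu>0$, and $f(z)$ if $\mu=0$. From now on, $x^k$ denotes the output after $k$ calls.

**Definition 4.1.** A *schedule* is a sequence $K_j\in\{1,2,\dots\}\cup\{\infty\}$ with $K_{j+1}\ge2K_j$. It is *attainable* if one method has the following property. For every $j$ with $K_j<\infty$ and every problem with $R\le R_j=2^jR_0$, there is a lifted stationary point $\bar x$ with $\mathcal F(\bar x)\le\mathcal F(x^0)$ and $\mathcal A(x^k)=\mathcal A(\bar x)$ for all $k\ge K_j$.

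A known bound on the radius corresponds to $K_1=\infty$.

**Theorem 4.2.** *Let $M\ge L_f$, let $R_0$ be large, and let $\{K_j\}$ be attainable.*

(i) *We have $\sum_jR_j/K_j\le10^6\,\delta/(sM)$. This holds even if the method is only required to work on problems satisfying all the assumptions of [3].*

(ii) *If also $M\ge\sqrt{s+1}\,L_f$ and $\min\{s,\lambda/\delta\}\ge10^5$, then $K_0\ge c\,s\min\{s,\lambda/\delta\}\,MR_0/\delta$, where $c>0$ is an absolute constant.*

We draw two consequences before giving the proof.

**Corollary 4.3.** *Let $M\ge L_f$, and let $T:[1,\infty)\to(0,\infty)$ have $T(R)/R$ nondecreasing. There is a method that identifies the support within $O(T(R))$ calls on problems of radius at most $R$, as $R\to\infty$, if and only if*
$$\int_1^\infty\frac{dR}{T(R)}<\infty .$$
*In that case the SE algorithm is such a method.*

*Proof.* Take $R_0$ large. For $C>0$, the numbers $K_j=2^j\lceil C2^{-j}T(R_j)\rceil$ form a schedule comparable to $T(R_j)$. The integral is finite exactly when $\sum_jR_j/K_j$ is finite. If it is finite, then $N_j=K_j$ satisfies (3.2) for sufficiently large $C$, and Theorem 3.3 applies. If it is infinite, then Theorem 4.2(i) excludes $\{K_j\}$ for every $C$. ∎

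**Corollary 4.4.** *Let $s\le\lambda/\delta$ and $M\ge\sqrt{s+1}\,L_f$, and let $R_0$ be large. Up to multiplication by an absolute constant, a schedule is attainable if and only if*
$$K_0\ge\frac{s^2MR_0}{\delta}\qquad\text{and}\qquad\sum_{j\ge0}\frac{R_j}{K_j}\le\frac{\delta}{sM}.$$

*Proof.* Necessity follows from Theorem 4.2. For $s<10^5$, part (i) already implies the first condition up to an absolute factor. For sufficiency, take $N_j=2^j\lceil24K_j/(2^js)\rceil$. Then (3.2) holds, and (3.3) is at most $100K_j$ once $MR_0\ge\delta$. ∎

### 4.2. A resisting oracle for smoothing methods.

The oracle has to hide information at all values of $\mu$ simultaneously. For $G,d>0$ and $\mu\ge0$, define
$$\rho_d(u,\mu)=\sup_{\varepsilon>0}\Big\{\min\{G,\,M\sqrt{d/(2\varepsilon)}\}\,u-\max\{\varepsilon,\kappa\mu/2\}\Big\}.$$
This function is convex, nondecreasing and $G$-Lipschitz in $u$. It is $(\kappa/2)$-Lipschitz in $\mu$, and $\rho_d(0,\mu)=-\kappa\mu/2$.

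For $u\le0$ and $\mu>0$, the supremum can be restricted to $\varepsilon\ge\kappa\mu/2$. Therefore
$$\rho_d(\cdot,\mu)\ \text{ is }\ \sqrt{Ld/\mu}\text{-Lipschitz on }(-\infty,0]. \tag{4.1}$$
For $\Delta,u\ge0$, treating $\varepsilon\ge\Delta$ and $\varepsilon<\Delta$ separately gives
$$u^2\ge\frac{\Delta^2}{G^2}+\frac{2\Delta^3}{M^2d}\quad\Longrightarrow\quad\rho_d(-u,0)\le-\Delta. \tag{4.2}$$

**The common setting.** Let $\mathcal X=\mathbb R^n$ and $J=\{1,\dots,s\}$, and write $x=(x',x'')\in\mathbb R^s\times\mathbb R^{n-s}$. Fix $h\ge\nu$ and $\bar R\ge2(s+1)\lambda/L_f$. The first $s$ entries of $x^0$ equal $h$, and the others equal $\nu+\bar R+(n+1)\lambda/L_f$. Given a convex function $b_0$ on $\mathbb R^s$, put
$$b(x)=\max\{0,\ b_0(x'),\ L_f(\|x-x^0\|-\bar R/2)\}.$$

We are also given a finite set of *nodes* $w$, affine functions $B_w(x)$ depending only on $x'$, and a number $Q$. Call $w$ *visible* at $x$ if $B_w(x)+Q\ge b(x)$. We require:

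- at most two nodes are visible at any point;
- $b$ is $M$-Lipschitz, and $\|\nabla B_w\|^2+G^2\le M^2$ for all $w$.

Each node has a *ceiling* $c(w)\le Q$, which the oracle may lower at any time. Before each call, the oracle chooses a *decrement* $d_w>0$ for every node. It maintains a function $\varphi_\mu$, initially equal to $b$. Giving $w$ a *rung* means replacing $\varphi_\mu$, for all $\mu$, by its maximum with
$$B_w(x)+c(w)+\rho_{d_w}(\langle e,x-x^0\rangle,\mu) \tag{4.3}$$
for a unit vector $e$, and then lowering $c(w)$ by $d_w$.

For $\ell\le c(w)$, put
$$E_w(\ell)=\sum\frac{(c-\ell)^3}{d}.$$
The sum runs over the rungs of $w$, and $c,d$ are the ceiling and decrement used in the rung.

We *complete* $\varphi_\mu$ by taking its maximum with finitely many, possibly no, functions
$$B_w(x)+\ell+\eta(x_i-\nu')-\kappa\mu/2. \tag{4.4}$$
Here either $\eta=0$ and $\ell\le c(w)$, or $\ell<c(w)$ and $\eta>0$ is sufficiently small. In the second case $\nu'$ is a constant, $i\le s$, and $B_w$ does not depend on $x_i$.

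**Lemma 4.5.** *Given $k$, for sufficiently large $n$ one can answer $k$ calls, giving rungs in each call only to the nodes visible at one point, so that the following hold at any time.*

(i) *For every completion, the functions*
$$f=\varphi_0,\qquad \tilde f(z,\mu)=\min_x\Big\{\varphi_\mu(x)+\frac L{2\mu}\|x-z\|^2\Big\}$$
*satisfy Assumption 3 and [3, Definition 3.1], and they agree with all answers given so far. If $(z,0)$ has been called, then $f(z)\ge B_w(z)+c(w)$ for all $w$.*

(ii) *If $f(x^0)\le\lambda$, then $\mathcal F(x)\le\mathcal F(x^0)$ implies $\|x-x^0\|\le\bar R$ and $x_i>\nu$ for $i>s$. In particular, $J$ is valid and $R\le\bar R$.*

(iii) *Given a set $W$ of nodes and levels $\ell_w\le c(w)$ for $w\in W$, there is $\xi\in\mathbb R^{n-s}$ with*
$$\|\xi\|^2\le\sum_{w\in W}\Big(\frac{3E_w(\ell_w)}{M^2}+\frac{M^2(Q-\ell_w)^2}{G^4}\Big)$$
*and the following property. At $\mu=0$ and any $x$ with $x''=(x^0)''+\xi$, the rungs of each $w\in W$ are at most $B_w(x)+\ell_w$, and those of every other node $w$ are at most $B_w(x)+Q$.*

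*Proof.* To each call $(z,\mu)$ we attach the minimizer $p$ in the formula for $\tilde f$, with $p=z$ if $\mu=0$. The answer is determined by $p$ and $\varphi_\mu(p)$. We maintain, for every past call and every node,
$$\varphi_\mu(p)\ge B_w(p)+c(w)-\kappa\mu/2. \tag{4.5}$$

At a new call, choose one unit vector $e$ for each distinct value of the decrements. Take these vectors orthogonal to each other, to the first $s$ coordinate vectors, to all earlier rung directions, to $z-x^0$, and to $p-x^0$ for all earlier $p$. Tentatively add (4.3) for every node. By (4.5), these functions do not change the value at any earlier $p$. Hence each earlier $p$ is still the minimizer for its call, and the earlier answers remain valid.

Compute $p$ for the new call, and let $u=\langle e,p-x^0\rangle$ for the new vector $e$ belonging to a decrement $d$. If $\mu=0$, then $u=0$. Suppose $\mu>0$. Then $u\le0$, since otherwise replacing $u$ by $0$ would decrease the objective. Also $u\ge-\sqrt{\mu d/L}$. Otherwise, by (4.1), a small increase of $u$ would lower the quadratic term by more than it raises $\varphi_\mu$. Using (4.1) again, we have in all cases
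$$-d-\kappa\mu/2\le\rho_d(u,\mu)\le-\kappa\mu/2 .$$

By the upper estimate, the tentative rungs of nodes not visible at $p$ lie strictly below $b$ near $p$. Discard them; by convexity, $p$ remains the minimizer. Keep the other rungs and lower their ceilings. Then (4.5) holds for visible nodes by the lower estimate, and for the other nodes because $\varphi_\mu\ge b$.

By (4.5), the functions (4.4) do not change any answer either. The function $\varphi_\mu$ is convex and $M$-Lipschitz in $x$, and $(\kappa/2)$-Lipschitz in $\mu$. The Moreau envelope of an $M$-Lipschitz convex function is $(M^2/2)$-Lipschitz in its parameter, which here is $\mu/L$. Hence $\tilde f$ is $\kappa$-Lipschitz in $\mu\ge0$, with $\tilde f(\cdot,0)=f$. It is convex with an $(L/\mu)$-Lipschitz gradient. Gradient consistency follows by passing to the limit in the gradient inequality. This proves (i).

If $\mathcal F(x)\le\mathcal F(x^0)$, then $b(x)\le(n+1)\lambda$, so $x_i>\nu$ for $i>s$. It follows that $b(x)\le(s+1)\lambda$, and hence $\|x-x^0\|\le\bar R$. Since $f$ is coercive, (ii) follows.

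For (iii), consider a rung of $w\in W$ and put $\Delta=c-\ell_w$. Move along $-e$ by the amount required in (4.2), taking the larger amount if two rungs share $e$. The directions are orthonormal, and
$$\frac{\Delta^2}{G^2}\le\frac{\Delta^3}{M^2d}+\frac{M^2d\Delta}{G^4},\qquad\sum d\Delta\le(Q-\ell_w)^2.$$
This gives the bound on $\|\xi\|$. The other rungs are controlled by the monotonicity of $\rho_d$. ∎

### 4.3. Proof of Theorem 4.2(i).

We keep the first $K_j$ answers consistent with a problem of radius at most $R_{j-1}$, so the method can never change its support. Meanwhile the cost of deleting an entry falls until a change is necessary.

Suppose that $\Sigma:=\sum_{j\le\bar j}R_j/K_j>10^6\delta/(sM)$ for some $\bar j$ with $K_{\bar j}<\infty$.

**The data.** Choose $L'\in(0,L_f)$ and $\nu'\in(0,\nu)$ with $\sigma:=L'\nu'\ge\lambda-2\delta$. Put
$$G=\sqrt{L_f^2-L'^2},\qquad h=\frac{20\lambda\sqrt s}{L'},\qquad Q=4\delta,\qquad\bar R=R_{\bar j}.$$
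The nodes are $0,1,\dots,s$, with
$$B_0=0,\qquad B_i=\sigma-L'x_i\quad(i\ge1),\qquad b_0(x')=L'\big(\|(h\mathbf 1-x')_+\|-h\big).$$
All pieces of $f$ are $L_f$-Lipschitz in the Euclidean norm, so every completion satisfies the assumptions of [3].

A visible node $i\ge1$ has $L'x_i\le\sigma+Q\le5\lambda$. If two such nodes $i,i'$ were visible with $x_{i'}\le x_i$, then
$$b_0\ge L'\big(\sqrt2(h-x_i)-h\big)\ge6\lambda-L'x_i>B_i+Q,$$
a contradiction. So at most one node besides $0$ is visible. Note also that $B_i+Q<0$ when $x_i=h$.

Node $0$ starts with ceiling $\epsilon=\delta/(2K_{\bar j})$ and always has decrement $\epsilon/(2K_{\bar j})$. Hence $c(0)>0$ and $E_0(0)\le\delta^2$ throughout. The completions used below have $f(x^0)\le\epsilon<\delta$.

If $v\ge2$ entries of $x'$ vanish, then $f(x)\ge20\lambda\sqrt s(\sqrt v-1)>\lambda v+\delta$. Thus each member of $\mathcal S$ omits at most one index.

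**The decrements.** Stage $j$ consists of the calls numbered $K_{j-1}+1,\dots,K_j$, where $K_{-1}=0$. Put
$$H_j=\frac{\delta R_j}{K_j\Sigma},\qquad\alpha_j=\frac s{K_j},\qquad\vartheta=\frac65 .$$
Then $H_j$ is nonincreasing, $\sum_{j\le\bar j}H_j=\delta$, and $H_j/\alpha_j\le10^{-6}MR_j$.

Each node $i\ge1$ starts with ceiling $Q$ and *load* $W_i=1$. In stage $j$, its decrement is $\alpha_jH_j/(W_i+\alpha_j)^3$, and each of its rungs increases $W_i$ by $\alpha_j$. At the end of the stage, lower $c(i)$ by $600H_j/W_i^2$, and then replace $W_i$ by $1+W_i/\vartheta$.

The mean load rises by at most $1$ during a stage. By induction, it is at most $11$ at the start of a stage and at most $12$ after its last call. By Jensen's inequality, the ceilings fall in stage $j$ by at least $600H_j/144>4H_j$ on average. Hence
$$c(i)\le0\quad\text{for some }i\ge1\text{ at the end of stage }\bar j. \tag{4.6}$$

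**The radius.** Consider a rung given to $i$ in stage $l$, and let $W$ be the load just after it. In stage $l+v$, from this rung on, the load is at least $\vartheta^{-v}W$. Comparing the decrements with $\int dW/W^3$, we see that the ceiling falls there by at most $602H_l\vartheta^{2v}/W^2$. Its total fall up to the end of stage $j$ is therefore at most $2000H_l\vartheta^{2(j-l)}/W^2$.

The same comparison gives $\sum\alpha_l/W^3\le1/2$ over the rungs of $i$ in stage $l$. Since $\vartheta^6<3$, at any time in stage $j$ we have
$$E_i(c(i))\le\frac{2000^3}2\sum_{l\le j}\vartheta^{6(j-l)}\Big(\frac{H_l}{\alpha_l}\Big)^2\le0.016\,M^2R_j^2 .$$
Also $Q-c(i)\le601\delta$. Apply Lemma 4.5(iii) to the nodes $0$ and $i$, with levels $0$ and $c(i)$. For $0\le t\le h$, let $x(i,t)$ have $i$th entry $t$, the other first $s$ entries equal to $h$, and second block $(x^0)''+\xi$. For large $R_0$,
$$\|x(i,t)-x^0\|^2\le0.048R_j^2+O(1)\le R_j^2/4. \tag{4.7}$$
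In particular, $b(x(i,t))=0$.

**The contradiction.** Just after call $K_j$, and before the final lowering of that stage, complete the function with $B_i+c(i)-\kappa\mu/2$ for all $i\ge1$. Call the result $f^{(j)}$. Its minimum on $\mathbb R^n$ is $0$, attained at $x(i,h)$. Its minimum on $\{x_i=0\}$ is $(\sigma+c(i))_+$, attained at $x(i,0)$. By (4.7), its radius is at most $R_j/2$. Attainability therefore gives
$$\mathcal A(x^{K_j})=\mathcal A(x^{K_{j-1}}),\qquad1\le j\le\bar j.$$
For $f^{(0)}$, all ceilings $c(i)$ with $i\ge1$ are at least $Q-H_0/2>3\delta$. Hence $\sigma+c(i)>\lambda+\delta$, and $\mathcal S$ contains only the full index set. So $x^{K_0}$ has full support, and then so does $x^{K_{\bar j}}$.

Now take $i$ from (4.6), and complete the function only with $\eta(x_i-\nu')-\kappa\mu/2$. This is allowed because $c(0)>0$. The radius is at most $R_{\bar j}$ by Lemma 4.5(ii), and $f(x(i,\nu'))=0$. By attainability and Lemma 2.1(ii), there is $\bar x$ with $f(\bar x)=0$ and $|\bar x_i|\ge\nu$. But $\bar x_i\ge\nu$ makes the added function positive, and $\bar x_i\le-\nu$ makes $b_0$ positive. This contradiction proves (i). ∎

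### 4.4. Proof of Theorem 4.2(ii).

Put $m=\lfloor\min\{s,\lambda/\delta\}/200\rfloor$ and $a=\lfloor s/4\rfloor$. The nodes are now the subsets of $\{1,\dots,s\}$ with at most $2m$ elements; they represent sets of deleted entries. If $w=u\cup\{i\}$ with $i\notin u$, then $w$ is a *child* of $u$ and $u$ is a *parent* of $w$.

Each node has a *phase* in $\{1,2,3\}$ and a *floor*, initially $1$ and $0$. A *request* names a node in phase 1 or 2, which must then advance by one phase. Other nodes may be advanced as well.

**Lemma 4.6.** *Up to $s^3$ requests in phase 1 and $am/8$ requests in phase 2 can be served, as they arrive, so that:*

(i) *A floor changes only when its node advances. On entering phase 2 it takes a value in $[0,5m]$, and on entering phase 3 it increases by an amount in $[0,30]$. The floor of $\emptyset$ stays $0$.*

(ii) *Every node $v$ in phase 3 with floor less than $5m$ has $|v|\le m-2$, and has a child whose floor is at most that of $v$.*

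*Proof.* Keep labels $q(w)$, initially $0$ for $\emptyset$ and $\infty$ otherwise. We use three operations.

- *Open $w$.* First open every parent that is in phase 1 and has $a$ children outside phase 1. Then move $w$ to phase 2 with floor
$$\ell(w)=\min\big(\{5m\}\cup\{q(u):u\subseteq w,\ |w\setminus u|\le3\}\big),$$
and replace $q(w)$ by $\min\{q(w),\ell(w)+30\}$.
- *Close $w$.* First, for each parent $u$ that has $a$ children in phase 3 and has not fired, close $u$ unless it is already in phase 3, and then fire $u$. Then move $w$ to phase 3 with floor $q(w)$.
- *Fire $u$.* Call a child of $u$ *free* if it was in phase 1 when $u$ entered phase 2 and is not now in phase 3. Choose a free child $w'$ minimizing $\Psi_{q(u)}(w')$, and replace $q(w')$ by $\min\{q(w'),q(u)\}$.

Here $\Psi_y(u)$ is the sum of $a^{-r}$ over all chains $u=u_0,\dots,u_r$, $r\ge0$, of successive children that entered phase 2 in this order and have $\ell(u_r)>y$. It is zero for a node in phase 1. A request is served by opening or closing its node.

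By construction, a node in phase 1 has at most $a$ children outside phase 1, and an unfired node has at most $a$ children in phase 3. In particular, a parent about to fire is not in phase 1. An opened, unfired node of size less than $2m$ has at least $s-2m-2a\ge a$ free children. So the operations are well defined.

A node advanced without a request has $a$ children that made the same advance earlier, while every node has at most $2m\le a/2$ parents. Hence at most half of the advances of either kind are unrequested. The number $P$ of opened nodes is thus at most $2s^3$, and at most $am/4$ nodes are closed.

We claim that always
$$\Psi_{q(u)}(u)\le24a^{-4}P<1\qquad\text{for all }u. \tag{4.8}$$
The second inequality holds because $a\ge s/5$ and $s\ge10^5$. We prove the first by induction. Opening $w$ creates only chains ending at $w$. If $r=|w\setminus u|\le3$, they do not contribute, since $\ell(w)\le q(u)$. Otherwise they contribute at most $r!\,a^{-r}\le24a^{-4}$. When $u$ fires, every chain starting at a free child extends to one starting at $u$, so
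$$\sum_{w'\text{ free}}\Psi_{q(u)}(w')\le a\,\Psi_{q(u)}(u).$$
The chosen child therefore inherits the bound, and (4.8) follows.

Taking the chain of length zero in (4.8), we get $\ell(u)\le q(u)\le\ell(u)+30$ for every opened node. This proves (i), and shows that no floor exceeds its label.

Let $D$ be the set of sizes of fired nodes. Each such size requires $a$ closed nodes of the next size, so $|D|\le m/4$. Both label updates preserve the inequality
$$q(w)\ge\min\big\{5m,\ 10\big(|w|-|D\cap[0,|w|)|\big)\big\}.$$
Hence $q(v)<5m$ implies $|v|\le m-2$. If such a closed node $v$ has fired, its chosen child has label at most $q(v)$. If it has not, the child that firing would choose has $\Psi_{q(v)}<1$, so its floor is at most $q(v)$. This proves (ii). ∎

**The data.** Put
$$\nu'=\nu-\delta/L_f,\quad\sigma=L_f\nu'=\lambda-2\delta,\quad h=10\nu',\quad G=L_f,\quad Q=12m\delta\le\sigma/10,\quad\bar R=R_0.$$
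With $t_i=x_i/\nu'$, define $B_w=\sigma\sum_{i\in w}(1-t_i)$ and $b_0=\max\{b_1,b_2,b_3\}$, where
$$b_1=\sigma\sum_{i\le s}(1-t_i)_+,\qquad b_2=\sigma\Big(\sum_{i\le s}\max\{1-t_i,\,1-\tfrac{t_i}{10},\,0\}-1\Big),\qquad b_3=\sigma\Big(2\sum_{i\le s}(1-\tfrac{t_i}{10})_+-m\Big).$$
Every piece of $f$ satisfies Assumption 1 and is $\sqrt{s+1}\,L_f$-Lipschitz in the Euclidean norm.

A visible node $w$ has $b_1-B_w\le\sigma/10$. It therefore contains every $i$ with $t_i<0.9$ and no $i$ with $t_i>1.1$. If two of the $t_i$ lie in $[0.9,1.1]$, then $b_2-B_w\ge b_2-b_1\ge0.58\sigma$, and no node is visible. So at most two nodes are visible.

**The decrements.** Put $H_1=12m$, $H_2=62$ and $n_g=\lfloor MR_0/(20\delta H_g)\rfloor$ for $g=1,2$. Put
$$k=\lfloor amn_2/32\rfloor,\qquad n_3=k+1,\qquad H_3=1/n_3.$$
It suffices to show that $K_0>k$.

A node entering phase $g$ with floor $\ell$ gets ceiling $\delta(\ell+H_g)$ and decrement $\delta H_g/(2n_g)$. When it has received $n_g$ rungs in phase $g\le2$, we request its advance. Its ceiling thus stays at least $\delta(\ell+H_g/2)$, and by Lemma 4.6(i) an advance never raises a ceiling. At the current floor $\ell$,
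$$E_w(\delta\ell)\le2\sum_{g=1}^3(n_g\delta H_g)^2\le M^2R_0^2/100+2\delta^2. \tag{4.9}$$

Before the first call, advance $\emptyset$ to phase 3. This ensures $f(x^0)\le\delta$ for the completions below. After $k$ calls, let $v=\{i\le s:x_i^k=0\}$, and advance $v$ to phase 3 if it is a node. There are at most $2k/n_g+2$ requests in phase $g$. Since $n_2\le mn_1$ for large $R_0$, these numbers are within the limits of Lemma 4.6.

**The contradiction.** Suppose $K_0\le k$. For each completion below, there is then a lifted stationary point $\bar x$ with support $\mathcal A(x^k)$ and $\mathcal F(\bar x)\le\mathcal F(x^0)$. By Lemmas 2.1(ii) and 4.5(ii), its zero set is exactly $v$, it minimizes $f$ subject to $x_i=0$ for $i\in v$, and
$$f(\bar x)\le\delta+\lambda|v|=\sigma|v|+(2|v|+1)\delta. \tag{4.10}$$

If $|v|>2m$, add nothing. Then $f(\bar x)\ge b_3(\bar x)>1.5\sigma|v|$, contradicting (4.10).

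Otherwise let $q$ be the floor of $v$. If $q\ge5m$, completing with $B_v+\delta q-\kappa\mu/2$ again contradicts (4.10).

If $q<5m$, let $w=v\cup\{i\}$ be the child from Lemma 4.6(ii), and complete with
$$B_v+\delta q+\eta(x_i-\nu')-\kappa\mu/2.$$
Then $f(\bar x)>\sigma|v|+\delta q$. This follows from the added function if $\bar x_i\ge\nu$, and from $b_1$ if $\bar x_i\le-\nu$.

Define $x^*$ by $t_l=0$ for $l\in v$, $t_i=1$, and $t_l=10$ for the other $l\le s$. Take its second block from Lemma 4.5(iii), applied to $v$ and $w$ at $\delta$ times their floors. By (4.9), $\|x^*-x^0\|^2\le0.06R_0^2+O(1)\le R_0^2/4$. At $x^*$ we have $B_v=B_w=\sigma|v|$, while $B_u\le\sigma|v|-\sigma$ for all other nodes. Since $|v|\le m-2$, also $b(x^*)\le\sigma|v|$. Hence $f(x^*)\le\sigma|v|+\delta q<f(\bar x)$, contradicting the minimality of $\bar x$. ∎

### 4.5. Sharpness of the rate.

For $R\le R_0$, Theorem 3.3(iii) gives an error of order $MR_0/k$. This order is classical for convex problems [9], and the same construction shows that it is optimal here.

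**Proposition 4.7.** *Let $M\ge L_f$, let $R_0$ be large, and let $k\ge MR_0/\delta$. For every method there is a problem with $R\le R_0$ such that*
$$\mathcal F(x^k)-\mathcal F(\bar x)\ge\frac{MR_0}{20(k+2)}$$
*for every lifted stationary point $\bar x$ with $\mathcal F(\bar x)\le\mathcal F(x^0)$.*

*Proof.* Use Section 4.2 with an empty block $x'$, so that any $J$ is valid. Take $\bar R=R_0$, $G=L_f$, $b_0=0$ and one node with $B=0$. Its initial ceiling is $Q=MR_0/(10(k+2))\le\delta$, and its decrement is $Q/(2(k+2))$.

After the method's $k$ calls, also call $(x^0,0)$ and $(x^k,0)$. By Lemma 4.5(i), $f\ge Q/2$ at both points. Since $E(0)\le M^2R_0^2/50$, Lemma 4.5(iii) gives $\min f=0$. By Lemmas 4.5(ii) and 2.1(ii), $\mathcal F(\bar x)=\lambda n$. Finally, either all entries of $x^k$ exceed $\nu$, or $\mathcal F(x^k)>\mathcal F(x^0)$. In both cases $\mathcal F(x^k)\ge\lambda n+Q/2$. ∎

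## 5. Conclusions.

The SE algorithm converges as a whole sequence to a local minimizer of the capped-$\ell_1$ relaxation, at the rate $o(1/k)$. It also has an explicit identification time, after which an explicit $O(1/k)$ bound applies. For every admissible $\nu$ and $M\ge L_f$, the possible growth of the identification time in the unknown radius is decided by the convergence of $\int^\infty dR/T(R)$.

Our lower bounds concern deterministic methods in high dimension. The factor $s^2$ is shown to be necessary only for $s\le\lambda/\delta$, and with the $\ell_1$ form of Assumption 1. Its necessity in the remaining cases is left open, as are the effect of randomization and the practical performance of the algorithm.
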